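\documentclass[12pt]{article}
\usepackage{latexsym,enumerate,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\bigskip\noindent{\it #1}\par\nopagebreak\smallskip}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\title{An elementary derivation of the optimal classifier for Gaussian
processes with triangular covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ba\'{\i}llo, Cuesta-Albertos and Cuevas obtained the Bayes rule for two Gaussian
processes with triangular covariances from Radon-Nikodym formulas of Varberg and
J\o rsboe. A short proof of this result, those formulas included, is given here
using only calculus and bounded convergence. After a small change of the time
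scale, the log-likelihood ratio of the discretized processes is exactly a
Riemann-Stieltjes sum plus boundary terms.

The convergence rates of their nonparametric plug-in classifier are also proved
by a shorter argument. For processes starting at zero, it improves the rate from
$n^{-1/10}$ to $n^{-1/6}$.
\end{abstract}

\section{Introduction}

\head{The classification problem. Notation}

A random curve $X$ in $C[0,1]$, with the supremum norm $\|\cdot\|$, carries an
unobserved label $Y\in\{0,1\}$. Let $p={\mathbb P}\{Y=0\}\in(0,1)$ and let $\mu_i$
be the law of $X$ given $Y=i$. A classifier $g:C[0,1]\to\{0,1\}$ has error
$L(g)={\mathbb P}\{g(X)\ne Y\}$. The smallest error $L^*$ is that of the Bayes rule
$g^*=\I_{\{\eta>1/2\}}$, where $\eta(x)={\mathbb P}\{Y=1|X=x\}$.

We write $P_{m,\Gamma}$ for the Gaussian law with mean $m$ and covariance
$\Gamma$, and $W$ for a standard Brownian motion. A covariance is
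\emph{triangular} if $\Gamma(s,t)=u(\min(s,t))\,v(\max(s,t))$, as happens for
Brownian and Ornstein-Uhlenbeck processes.

The main result of Ba\'{\i}llo, Cuesta-Albertos and Cuevas (2010), cited below as
BCC, is an explicit expression for $d\mu_0/d\mu_1$, and hence for $g^*$, when both
laws are Gaussian with triangular covariance (their Theorem 2, combined with their
Theorem 1). They go on to estimate this expression from data and to bound the
resulting error (their Theorems 3 and 4).

\head{Three known routes to the Radon-Nikodym derivative}

BCC quote the derivative from Varberg (1961) and J\o rsboe (1968) and integrate by
parts. Formulas of this kind have been established in three main ways.

\begin{itemize}
\item[(a)] {\it General theory of Gaussian measures}. One can use linear
transformations of Wiener integrals (Cameron and Martin, 1945; Woodward, 1961), or
Fredholm determinants and resolvents (Shepp, 1966). For equal covariances,
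reproducing kernels are also available (see Berrendero {\em et al}., 2018).

\item[(b)] {\it Stochastic calculus}. The processes solve linear stochastic
differential equations, so the derivative follows from Girsanov's theorem; see
Liptser and Shiryaev (2001, Ch.~7), and Meng and Rei{\ss} (2026) for a recent use in
classification. The computation is brief, but it rests on the It\^o integral,
It\^o's formula, and a version of Girsanov's theorem valid for unbounded drifts.

\item[(c)] {\it Limits of finite-dimensional densities}. This is the route closest
to ours; see Striebel (1959), Taillefumier and Touboul (2010) for Gauss-Markov
processes, and Torrecilla {\em et al}. (2020) for classification. When the
covariances differ, the work lies in finding the limits of a ratio of determinants
and of a quadratic form, and in showing that no mass is lost in the limit.
\end{itemize}

\head{Aim and plan of this note}

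We follow route (c) and remove those difficulties. One of the two processes is
discretized with a slightly modified clock. The determinants then telescope and the
quadratic form is a Riemann-Stieltjes sum, with no remainder. The limit is taken in
the posterior probabilities, which are bounded. No operator theory, stochastic
integral, quadratic variation or uniform integrability is needed.

Several ingredients are classical. The representation by a time-changed Brownian
motion is Doob's (1949), and treating a shift of the mean through polygonal paths
goes back to Cameron and Martin (1944). Identity (\ref{picone}) is a discrete form
of Picone's identity from Sturm-Liouville theory. Working with bounded densities
relative to the sum of two measures is familiar from von Neumann's proof of the
Radon-Nikodym theorem and from Le Cam's theory of experiments. The step we have not
seen elsewhere is the use of the clock (\ref{clock}) to make the computation exact.

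Subsections \ref{S21} and \ref{S22} contain the whole proof of the main result.
Subsection \ref{S23} states a strengthening of Theorems 3 and 4 of BCC, proved in
the appendix. Section \ref{S3} recalls the consequence for nearest neighbors. No
result of BCC, Varberg or J\o rsboe is used.

\section{The optimal classifier}

\subsection{Likelihood ratios and posterior probabilities}\label{S21}

Put $\psi(z)=1/(1+e^z)$ and $c=\log(p/(1-p))$. If $d\mu_0/d\mu_1=e^{\ell}$, Bayes'
formula gives
\begin{equation}\label{bayes}
\eta=\psi(\ell+c),\qquad g^*=\I_{\{\ell+c<0\}}.
\end{equation}
The task is therefore to find $\ell$. Because $\psi$ is bounded, this can be done by
approximation.

\begin{Lemm}\label{limit}
For $i=0,1$, let $Z_{i,N}\to Z_i$ almost surely in $C[0,1]$. Let $\ell_N,\ell$ be
real Borel functions on $C[0,1]$ such that $\ell_N(x_N)\to\ell(x)$ whenever
$x_N\to x$. If the law of $Z_{0,N}$ has density $e^{\ell_N}$ with respect to that of
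$Z_{1,N}$, then the law $\nu_0$ of $Z_0$ has density $e^\ell$ with respect to the law
$\nu_1$ of $Z_1$.
\end{Lemm}

\noindent{\sc Proof:} Since $e^z\psi(z)=\psi(-z)$, every bounded continuous $\phi$
satisfies
\[
\E\big[\phi(Z_{0,N})\,\psi(\ell_N(Z_{0,N}))\big]
=\E\big[\phi(Z_{1,N})\,\psi(-\ell_N(Z_{1,N}))\big].
\]
By bounded convergence, $\int\phi\,\psi(\ell)\,d\nu_0=\int\phi\,\psi(-\ell)\,d\nu_1$.
Hence the finite measures $\psi(\ell)\,d\nu_0$ and $\psi(-\ell)\,d\nu_1$ are equal.
Divide by $\psi(\ell)>0$. \fin

\subsection{Explicit expression for triangular covariances}\label{S22}

The hypotheses are those of Theorem 2 in BCC, except that both means may be nonzero.

\begin{itemize}
\item[{\bf (H)}] For $i=0,1$, $\mu_i=P_{m_i,\Gamma_i}$, where $\Gamma_i$ is triangular
with factors $u_i\ge0$, $v_i>0$, and $m_i,u_i,v_i\in C^2[0,1]$. The function
$w=v_iu_i'-u_iv_i'$ is the same for both $i$ and has no zeros. Either $u_i(0)>0$ for
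both $i$ (\emph{random start}), or $u_i(0)=m_i(0)=0$ for both $i$ (\emph{zero start}).
\end{itemize}

The index $i$ is omitted when only one population is involved. Let $\sigma^2=uv$ be
the variance function, and define the $C^1$ functions
\[
F=\frac{v_1v_0'-v_0v_1'}{w},\qquad G=\frac{vm'-mv'}{w}.
\]
For a random start put
\[
\kappa=\frac{\sigma_1(0)}{\sigma_0(0)},\qquad
C_4=\frac1{\sigma_1^2(0)}-\frac1{\sigma_0^2(0)},\qquad
D_2=\frac{m(0)}{\sigma^2(0)},
\]
and for a zero start put $\kappa=1$, $C_4=D_2=0$. In both cases let
\[
C_1=\kappa\left(\frac{v_0(0)v_1(1)}{v_1(0)v_0(1)}\right)^{1/2},\qquad
D_1=-\frac12\left(D_2\,m(0)+\int_0^1G\,(m/v)'\,dt\right).
\]
Finally, for $H\in C^1[0,1]$ and $z\in C[0,1]$, write
\[
J_H(z)=H(1)z(1)-H(0)z(0)-\int_0^1z(t)H'(t)\,dt .
\]

\begin{Theo}\label{main}
Assume {\bf (H)}.
\begin{enumerate}[{\bf a)}]
\item $P_{0,\Gamma_0}$ has density $e^Q$ with respect to $P_{0,\Gamma_1}$, where
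\begin{equation}\label{Q}
Q(x)=\log C_1+\frac12\,C_4\,x^2(0)+\frac12\,J_F\Big(\frac{x^2}{v_0v_1}\Big).
\end{equation}
\item For each population, $P_{m,\Gamma}$ has density $e^\Lambda$ with respect to
$P_{0,\Gamma}$, where
\begin{equation}\label{Lambda}
\Lambda(x)=D_1+D_2\,x(0)+J_G(x/v).
\end{equation}
\end{enumerate}
Consequently $\mu_0$ and $\mu_1$ are equivalent, and the Bayes rule is (\ref{bayes})
with $\ell=\Lambda_0+Q-\Lambda_1$.
\end{Theo}

\noindent{\sc Proof:} Let $r=u/v$, so that $r'=w/v^2$. For $s<t$, $r(t)-r(s)$ is the
variance of an increment of $X/v$. As $w$ has no zeros, it follows that $r'>0$.
Comparing covariances shows that $m+v\,W(r)$ has law $P_{m,\Gamma}$.

Let $t_k=k/N$ and $\Delta_kz=z(t_k)-z(t_{k-1})$. Given a ``clock''
$r(0)=\tau(t_0)<\dots<\tau(t_N)$, consider the polygonal path whose value at $t_k$ is
$m(t_k)+v(t_k)W(\tau(t_k))$. By continuity of $W$, it converges uniformly to
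$m+v\,W(r)$ provided that $\max_k|\tau(t_k)-r(t_k)|\to0$. Its initial value is
$N(m(0),\sigma^2(0))$ and, given that value, the other $N$ values have density
\begin{equation}\label{dens}
\prod_{k=1}^N\frac1{v(t_k)\sqrt{2\pi\Delta_k\tau}}\,
\exp\left\{-\frac{\big(\Delta_k[(x-m)/v]\big)^2}{2\Delta_k\tau}\right\}.
\end{equation}

We shall use the convergence of Riemann-Stieltjes sums: if $H\in C^1[0,1]$,
$\xi_k\in[t_{k-1},t_k]$ and $z_N\to z$ in $C[0,1]$, then
\begin{equation}\label{RS}
\sum_{k=1}^NH(\xi_k)\Delta_kz_N
=\big[Hz_N\big]_0^1-\sum_{k=0}^Nz_N(t_k)\int_{\xi_k}^{\xi_{k+1}}H'\,dt
\ \longrightarrow\ J_H(z).
\end{equation}
The equality is summation by parts, with $\xi_0=0$ and $\xi_{N+1}=1$.

\medskip\noindent{\bf a)} Put $\rho=v_0/v_1$, so that $r_0'=r_1'/\rho^2$ and
$F=\rho'/r_1'$. Approximate $P_{0,\Gamma_1}$ with the clock $r_1$, and
$P_{0,\Gamma_0}$ with the clock
\begin{equation}\label{clock}
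\tau(0)=r_0(0),\qquad \Delta_k\tau=\frac{\Delta_kr_1}{\rho(t_{k-1})\rho(t_k)}.
\end{equation}
Since $\Delta_kr_0=\int_{t_{k-1}}^{t_k}\rho^{-2}\,dr_1$ and $1/\rho$ is uniformly
continuous, $\max_k|\tau(t_k)-r_0(t_k)|\to0$.

Write $y=x/v_0$, so that $x/v_1=\rho y$. The logarithm of the ratio of the $k$-th
factors in (\ref{dens}) is
\[
\frac12\log\frac{\rho(t_{k-1})}{\rho(t_k)}
+\frac{(\Delta_k(\rho y))^2-\rho(t_{k-1})\rho(t_k)(\Delta_ky)^2}{2\Delta_kr_1}.
\]
By the identity
\begin{equation}\label{picone}
(b\beta-a\alpha)^2-ab(\beta-\alpha)^2=(b-a)(b\beta^2-a\alpha^2),
\end{equation}
the last numerator equals $\Delta_k\rho\;\Delta_k(\rho y^2)$. By Cauchy's mean value
theorem, $\Delta_k\rho/\Delta_kr_1=F(\xi_k)$ for some $\xi_k\in[t_{k-1},t_k]$. The
logarithms telescope, and the initial values contribute
$\log\kappa+\frac12C_4x^2(0)$. (For a zero start both initial values are $0$ and
contribute nothing.) Thus the log-likelihood ratio of the two polygonal paths is
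exactly
\[
\log C_1+\frac12\,C_4\,x^2(0)
+\frac12\sum_{k=1}^NF(\xi_k)\,\Delta_k\Big(\frac{x^2}{v_0v_1}\Big).
\]
Now (\ref{RS}) and Lemma \ref{limit} give (\ref{Q}).

\medskip\noindent{\bf b)} Use the clock $r$ for both laws. Put $y=x/v$ and $q=m/v$, so
that $G=q'/r'$. The logarithm of the ratio of the $k$-th factors is
\[
\frac{(\Delta_ky)^2-(\Delta_ky-\Delta_kq)^2}{2\Delta_kr}
=\frac{\Delta_kq}{\Delta_kr}\,\Delta_k(y-q/2)=G(\xi_k)\,\Delta_k(y-q/2),
\]
and the initial values contribute $D_2(x(0)-m(0)/2)$. Since $J_G(q)=\int_0^1Gq'\,dt$,
(\ref{RS}) and Lemma \ref{limit} give (\ref{Lambda}).

All these densities are positive, so the last assertion follows from the chain rule.
\fin

Writing out $J_F$ and $J_G$ gives the two formulas of Theorem 2 in BCC, with their
constants $C_2=F(1)/(v_0v_1)(1)$ and $C_3=C_4-F(0)/(v_0v_1)(0)$. Two misprints of the
arXiv version are corrected here: $C_4$ carries no square root, and the terms
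containing $G$ are half of those printed. For instance, $W(t)+\theta t$ against $W(t)$
gives $G=\theta$ and the familiar $\Lambda(x)=\theta x(1)-\theta^2/2$.

\subsection{The nonparametric plug-in rule}\label{S23}

Suppose now that $p$ is known and that a training sample $\mathcal X_n$, independent of
$(X,Y)$, contains $n$ independent curves from each population. Rescale $u$ and $v$ so
that $v(1)=1$, which leaves $\Gamma$ and $w$ unchanged. As in BCC, assume that in each
population

\begin{itemize}
\item[{\bf (S)}] the functions $m$, $u=\Gamma(\cdot,1)$, $\Gamma(0,\cdot)$ and
$\sigma^2$ have Lipschitz second derivatives.
\end{itemize}

\head{The estimators}

We use the estimators of BCC, which depend on two parameters $h=h_n$ and
$\delta=\delta_n$. If $a$ is one of the four functions in {\bf (S)}, let
$\hat a=\hat a^{(0)}$ be its counterpart computed from the sample mean and covariance.
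With $[t_-,t_+]=[t-h,t+h]\cap[0,1]$, the derivatives of $a$ are estimated by
\[
\hat a^{(1)}(t)=\frac{\hat a(t_+)-\hat a(t_-)}{t_+-t_-},\qquad
\hat a^{(2)}(t)=\frac{\hat a(t_+)+\hat a(t_-)-2\hat a((t_++t_-)/2)}{(t_+-t_-)^2/4}.
\]
For a random start, $\hat v^{(j)}=\hat\Gamma(0,\cdot)^{(j)}/\hat u(0)$. For a zero
start, $\hat v^{(j)}$ is obtained on $[\delta,1]$ from the quotient rule for
$v=\sigma^2/u$, that is, by solving successively
\begin{equation}\label{leibniz}
\sum_{k=0}^j\binom jk\hat u^{(j-k)}\hat v^{(k)}=(\hat\sigma^2)^{(j)},\qquad j=0,1,2.
\end{equation}
On $[0,\delta)$ one uses the polynomial
$\sum_{k=0}^2\hat v^{(k)}(\delta)(t-\delta)^k/k!$ and its derivatives.

The estimate $\hat\ell_n$ results from substituting these functions in (\ref{Q}) and
(\ref{Lambda}), where $(m/v)'=Gw/v^2$ and
\begin{equation}\label{FG}
F'=\frac{v_1v_0''+(Fu_1-v_0)v_1''-Fv_1u_1''}{w},\qquad
G'=\frac{v(m''-Gu'')+(Gu-m)v''}{w}.
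\end{equation}
Here $w$ is estimated from population 1 in $Q$ and from population $i$ in $\Lambda_i$.
If the result is undefined, an event whose probability will tend to zero, set
$\hat\ell_n=0$. Let $\hat L_n$ be the error of
$\hat g_n=\I_{\{\hat\ell_n+c<0\}}$ given $\mathcal X_n$.

\head{Rates for the likelihood ratio and the classification error}

Put
\[
R_n=\E\big(|\hat\ell_n(X)-\ell(X)|\;\big|\,\mathcal X_n\big),\quad
\eps_n=h_n+\frac1{h_n^2\sqrt n},\quad
\omega_n=\max_{i=0,1}\,\sup_{t\le\delta_n}|v_i''(t)-v_i''(\delta_n)|.
\]

\begin{Theo}\label{rates}
Assume {\bf (H)}, {\bf (S)} and $\eps_n\to0$.
\begin{enumerate}[{\bf a)}]
\item For a random start,
$\sup_x|\hat\ell_n(x)-\ell(x)|/(1+\|x\|^2)=O_P(\eps_n)$ and $R_n=O_P(\eps_n)$.
\item For a zero start, if $\delta_n\to0$ and $\delta_n\ge\eps_n$ for large $n$, then
$R_n=O_P(\eps_n+\omega_n\delta_n^2)$.
\item In both cases, $\hat L_n-L^*\le R_n/2$.
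\end{enumerate}
In particular, for $h_n$ of exact order $n^{-1/6}$ and $\delta_n=n^{-1/12}$, both $R_n$
and $\hat L_n-L^*$ are $O_P(n^{-1/6})$ for either kind of start.
\end{Theo}

Parts a) and c) contain Theorems 3 a) and 4 of BCC, whose conditions on $h_n$ are to
be read as exact orders. Their Theorem 3 b) asserts the rate $n^{-1/10}$ for a zero
start with $h_n$ of order $n^{-9/50}$, leaving $\delta_n$ to be chosen. For that
bandwidth $\eps_n$ has order $n^{-7/50}$, so b) gives their rate whenever
$\eps_n\le\delta_n\le n^{-1/20}$. Their proof takes $\delta_n=n^{-1/25}$ and uses in
addition that $v''$ is Lipschitz. In that situation $\omega_n=O(\delta_n)$, and b)
gives the better rate $n^{-3/25}$.

We do not claim that $n^{-1/6}$ is optimal. Faster rates are known for other estimators
in particular models; see Gadat {\em et al}. (2020) and Meng and Rei{\ss} (2026).

\section{Consistency of the $k$-NN rule}\label{S3}

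The other consequence drawn by BCC follows just as in their paper. C\'erou and Guyader
(2006, Th.~2) show that, in a separable metric space, the error of the $k$-nearest
neighbors rule built from $n$ independent copies of $(X,Y)$ tends to $L^*$ in
probability if $k\to\infty$, $k/n\to0$ and $\eta$ satisfies a Besicovitch condition,
which holds for every continuous $\eta$. The functionals (\ref{Q}) and (\ref{Lambda})
are continuous on $C[0,1]$. By (\ref{bayes}) so is $\eta$, and the rule is consistent
under {\bf (H)}.

\section{Appendix}

\noindent{\bf Proof of Theorem \ref{rates}}

\medskip
Three changes shorten the argument of BCC. Doob's inequality replaces the functional
central limit theorem. The error in $v''$ is bounded pointwise by $\eps_n/t$, a
singularity which $\E X^2(t)=O(t)$ cancels. And the classification error is compared
directly with $\hat\ell_n-\ell$, so no exponential moments arise.

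We drop the index $n$ and mark errors with a tilde, as in
$\tilde a^{(j)}=\hat a^{(j)}-a^{(j)}$. The notation $A\lesssim B$ means that
$|A|\le K_nB$ with probability tending to one, where $K_n=O_P(1)$ is a function of the
training sample and the bound is uniform in $t$ and $x$.

\head{The empirical functions}

In each population $M=(X-m)/v$ is distributed as $W(r)$. By independence of
increments, each of the processes
\[
M(t),\qquad M^2(t),\qquad (M(t)-M(0))^2,\qquad (M(1)-M(1-t))^2
\]
is, once centered, a continuous square-integrable martingale. So is the average $Z$ of
$n$ independent centered copies, and Doob's inequality gives
$\E\|Z\|^2\le4\,\E Z^2(1)=O(1/n)$. With bars denoting sample means,
\[
\tilde m=v\overline M,\qquad
\hat\Gamma(s,t)=v(s)v(t)\big(\overline{M(s)M(t)}-\overline M(s)\overline M(t)\big).
\]
Using $2M(s)M(t)=M^2(s)+M^2(t)-(M(t)-M(s))^2$ for $s=0,1$, we obtain
$\tilde a\lesssim n^{-1/2}$ for each function $a$ in {\bf (S)}.

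Sampling thus contributes an error $\lesssim n^{-1/2}h^{-j}\le\eps h^{2-j}$ to
$\hat a^{(j)}$. By Taylor's formula and {\bf (S)}, the difference quotients of $a$
itself have error $O(h)$. For $j=1$ and $t\in[h,1-h]$ the quotient is symmetric and the
error is $O(h^2)$. Therefore, for $j=0,1,2$,
\begin{equation}\label{basic}
\tilde a^{(j)}\lesssim\eps\ \mbox{ on }[0,1],\qquad
\tilde a^{(j)}(t)\lesssim\eps\,t^{2-j}\ \mbox{ on }[h,1].
\end{equation}
(For $t>1-h$ the second bound follows from the first.)

\head{Part a)}

Since $u(0)>0$, (\ref{basic}) gives $\tilde v^{(j)}\lesssim\eps$ for $j=0,1,2$. The
coefficients in (\ref{Q}) and (\ref{Lambda}), including those under the integral signs
and the integrand in $D_1$, are smooth functions of the values of
$m_i^{(j)},u_i^{(j)},v_i^{(j)}$. At the true values, which range over a compact set, all
denominators and arguments of logarithms are bounded away from zero. By the mean value
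theorem every coefficient has error $\lesssim\eps$. Hence
$\hat\ell(x)-\ell(x)\lesssim\eps(1+\|x\|^2)$, and $\E\|X\|^2<\infty$ gives the bound on
$R_n$.

\head{Part b)}

As $r'>0$, the ratio $u(t)/t=v(t)r(t)/t$ is bounded away from zero. Since
$\delta\ge h$, (\ref{basic}) yields $1/\hat u(t)\lesssim1/t$ on $[\delta,1]$. Subtract
from (\ref{leibniz}) the same identity for the true functions. On $[\delta,1]$ this
gives
\[
\sum_{k=0}^j\binom jk\hat u^{(j-k)}\tilde v^{(k)}
=\widetilde{(\sigma^2)}{}^{(j)}-\sum_{k=0}^j\binom jk\tilde u^{(j-k)}v^{(k)}
\lesssim\eps\,t^{2-j}.
\]
Taking $j=0,1,2$ in turn, we get $\tilde v^{(j)}(t)\lesssim\eps\,t^{1-j}$ on
$[\delta,1]$. Taylor's formula at $\delta$ then gives
$\tilde v^{(j)}\lesssim\eps\delta^{1-j}+\omega\delta^{2-j}$ on $[0,\delta)$. Set
\[
e(t)=\eps+\omega\delta\,\I_{\{t<\delta\}},\qquad
\bar e=\int_0^1e(t)\,dt=\eps+\omega\delta^2 .
\]
Then $\|e\|\to0$ and, since $\eps\le\delta$, we have on the whole interval
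\begin{equation}\label{v}
|\tilde v(t)|+|\tilde v^{(1)}(t)|+t\,|\tilde v^{(2)}(t)|\lesssim e(t),\qquad
\tilde v(0)\lesssim\bar e,\qquad \hat v^{(2)}\lesssim1 .
\end{equation}

Consider now the terms of (\ref{Q}) and (\ref{Lambda}) at $x=X$. Those containing
$X(0)$ vanish. By (\ref{basic}), (\ref{v}) and the mean value theorem, the errors in
$\log C_1$, in $D_1$ and in the coefficients of $X(1)$ and $X^2(1)$ are
$\lesssim\bar e$, because none of these involves $v''$.

There remain the kernels $F'/(v_0v_1)$ and $G'/v$. By (\ref{FG}), each has the form
$A+\sum_iB_iv_i''$, where $A$ and $B_i$ are smooth functions of the other estimated
quantities. Its error is
\[
\tilde A+\sum_i\big(\tilde B_i\,\hat v_i^{(2)}+B_i\,\tilde v_i^{(2)}\big)
\lesssim e(t)\Big(1+\sum_i\frac{|B_i(t)|}{t}\Big).
\]
For the first kernel this is $\lesssim e(t)/t$. For the second it is $\lesssim e(t)$,
since $u(0)=m(0)=0$ makes its coefficient $B=(Gu-m)/(vw)$ of order $O(t)$. Altogether,
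\[
\hat\ell(X)-\ell(X)\lesssim\bar e\,(1+X^2(1))
+\int_0^1e(t)\Big(|X(t)|+\frac{X^2(t)}{t}\Big)\,dt .
\]
In each population $\E X^2(t)=m^2(t)+u(t)v(t)=O(t)$. Integrating over $X$ gives
$R_n\lesssim\bar e$.

\head{Part c)}

This is the usual comparison for plug-in rules (Devroye {\em et al}., 1996, Ch.~2), made
on the logarithmic scale. Conditioning on $X$ gives
\[
\hat L_n-L^*=\E\big(|2\eta(X)-1|\,\I_{\{\hat g_n(X)\ne g^*(X)\}}\,\big|\,\mathcal X_n\big).
\]
Where the two rules disagree, $|\ell+c|\le|\hat\ell-\ell|$. Also
$|2\eta-1|\le|\ell+c|/2$ by (\ref{bayes}), because $\psi(0)=1/2$ and $|\psi'|\le1/4$.
Hence $\hat L_n-L^*\le R_n/2$. \fin

\bigskip
\noindent{\bf\large References}

\begin{list}{}{\itemsep=-1mm \leftmargin=5mm \itemindent=-5mm}
\item Ba\'{\i}llo, A., Cuesta-Albertos, J.A. and Cuevas, A. (2010). Supervised
classification for a family of Gaussian functional models. arXiv:1004.5031. (Theorem
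numbers refer to this version.)
\item Berrendero, J.R., Cuevas, A. and Torrecilla, J.L. (2018). On the use of
reproducing kernel Hilbert spaces in functional classification. {\em J. Amer. Statist.
Assoc.} {\bf 113}, 1210--1218.
\item Cameron, R.H. and Martin, W.T. (1944). Transformations of Wiener integrals under
translations. {\em Ann. of Math.} {\bf 45}, 386--396.
\item Cameron, R.H. and Martin, W.T. (1945). Transformations of Wiener integrals under a
general class of linear transformations. {\em Trans. Amer. Math. Soc.} {\bf 58},
184--219.
\item C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite
dimension. {\em ESAIM Probab. Stat.} {\bf 10}, 340--355.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\em A Probabilistic Theory of
Pattern Recognition}. Springer.
\item Doob, J.L. (1949). Heuristic approach to the Kolmogorov-Smirnov theorems.
{\em Ann. Math. Statist.} {\bf 20}, 393--403.
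\item Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised
classification with separation condition. {\em Bernoulli} {\bf 26}, 1797--1831.
\item J\o rsboe, O.G. (1968). {\em Equivalence or Singularity of Gaussian Measures on
Function Spaces}. Various Publications Series 4, Aarhus Universitet.
\item Liptser, R.S. and Shiryaev, A.N. (2001). {\em Statistics of Random Processes I},
2nd edition. Springer.
\item Meng, S. and Rei{\ss}, M. (2026). Fast rates for the classification of
Ornstein-Uhlenbeck paths. arXiv:2610.39726.
\item Shepp, L.A. (1966). Radon-Nikodym derivatives of Gaussian measures. {\em Ann.
Math. Statist.} {\bf 37}, 321--354.
\item Striebel, C.T. (1959). Densities for stochastic processes. {\em Ann. Math.
Statist.} {\bf 30}, 559--567.
\item Taillefumier, T. and Touboul, J. (2010). Multi-resolution Schauder approach to
multidimensional Gauss-Markov processes. arXiv:1009.0533.
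\item Torrecilla, J.L., Ramos-Carre\~no, C., S\'anchez-Monta\~n\'es, M. and Su\'arez, A.
(2020). Optimal classification of Gaussian processes in homo- and heteroscedastic
settings. {\em Stat. Comput.} {\bf 30}, 1091--1111.
\item Varberg, D.E. (1961). On equivalence of Gaussian measures. {\em Pacific J. Math.}
{\bf 11}, 751--762.
\item Woodward, D.A. (1961). A general class of linear transformations of Wiener
integrals. {\em Trans. Amer. Math. Soc.} {\bf 100}, 459--480.
\end{list}

\end{document}
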